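# Optimal Parameter-free Online Linear Optimization with Multiresolution Side Information via Dormant Context Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter-free algorithm is given for online linear optimization with tree-structured side information. It takes $O(D)$ steps per round on a context tree of depth $D$. It competes with *multiresolution* competitors, which add up one vector for each length of context and include the tree competitors of Ryu, Bhatt, and Kim (2022). Its regret bound improves on theirs and on the bound obtained by adding up node-wise parameter-free learners. For trees of depth at most $(\log T)^{1-\gamma}$, the bound is matched up to a constant factor and the initial wealth, separately for every tree shape and every assignment of amplitudes to the nodes, under a mild size condition. For competitors supported on leaves, this holds at any depth, with up to $T^{1/4}$ leaves. The optimal rate is expressed through a path packing problem on the tree.

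## 1 INTRODUCTION

We study online linear optimization (OLO) with side information over a real Hilbert space $V$. At round $t$, a learner sees a context $c_t\in\{\pm1\}^D$ and plays $x_t\in V$. She then observes $g_t\in V$ with $\|g_t\|\le1$ and earns $\langle g_t,x_t\rangle$. The standard context is the quantized past, $c_t=(\omega_{t-1},\dots,\omega_{t-D})$ with $\omega_t=\operatorname{sgn}\langle f,g_t\rangle$. The learner may never lose more than an initial wealth $W_0>0$. Subject to this, she wants small regret against context-dependent competitors of unknown form and size.

Ryu, Bhatt, and Kim (2022) considered competitors that choose a tree and play a vector $u_s$ whenever the context reaches the leaf $s$. Let $T_v$ count the visits to a node $v$ in $T$ rounds, and let $A=\sum_sT_s\|u_s\|^2$. With the logarithms written out, their main result (Corollary 3.3) bounds the regret of their context tree weighting (CTW) OLO algorithm by
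$$
W_0+O\Bigg(\sqrt{A\Big(\sum_s\ln(e+T_s)+\ln\big(1+\sqrt A/W_0\big)\Big)}\Bigg).\tag{1.1}
$$

Describing a competitor by its leaves can be very wasteful. The fading-memory rule $\sum_{j\le D}2^{-j/2}\omega_{t-j}f$ has $2^D$ leaves, although each older symbol contributes only a small correction. We therefore let a competitor place a vector $u_v$ at *every* node of a tree and play the sum along the current context.

The best method we know for such competitors runs a parameter-free learner at each node and adds their outputs (Cutkosky, 2019; Zhang et al., 2023; Liautaud et al., 2025). Write $a_v=\|u_v\|\sqrt{T_v}$ and $\ell(x)=1+\ln\ln(e+x)$, and let $\tau\asymp\ln(2TS)$ for a tree with $S$ leaves. Using the base learner of McMahan and Orabona (2014), with $W_0$ divided according to depth and time of first visit, addition gives regret
$$
W_0+O\Big(\sum_va_v\sqrt{\ell(T_v)+\min\{|v|+1,\tau\}+\ln(1+a_v/W_0)}\Big).\tag{1.2}
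$$
Here every node pays in full for its position in the tree and for the constraint on losses.

We determine how far these two costs can be shared among the nodes. Our *dormant CTW* algorithm has regret
$$
W_0+O\Big(\sum_va_v\sqrt{\ell(T_v)}+\Phi_\tau(a)+H(a)\sqrt{\ln(1+H(a)/W_0)}\Big),\tag{1.3}
$$
where $\Phi_\tau$ is the value of a path packing problem and $H$ is a norm that adds linearly along branches and in squares across them (Theorem 3.3). Up to constants, (1.3) is never larger than (1.1) or (1.2). For the fading-memory rule, it improves on (1.1) by a factor exponential in $D$, and on (1.2) by up to $\sqrt{\ln T/\ln\ln T}$. Theorem 3.5 gives a matching lower bound for each individual profile $a$ in the ranges stated there.

The main difficulty is that nested nodes see the same gradients. The learner cannot multiply their wealths, and the adversary cannot test one node without disturbing the others. Related work and all proofs are in the Appendix.

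**Notation.** Nodes are strings over $\{\pm1\}$ with the most recent symbol first. The root is $\lambda$, and $|v|$ is the depth of $v$. Every node counts as its own ancestor and descendant. An *antichain* is a set of pairwise incomparable nodes. For a set $B$ of nodes, $A_h(B)$ is the set of all ancestors at distance less than $h$ from a member of $B$.

## 2 PRELIMINARIES

### 2.1 Context Trees and Multiresolution Competitors

A node is *active* at round $t$ if it is a prefix of $c_t$. Summing over the rounds $t\le T$ at which $v$ is active, define
$$
G_v=\sum g_t,\qquad M_v=\sum\|g_t\|^2,\qquad N_v=\max\{1,M_v,\|G_v\|\}.
$$
The *effective count* $N_v$ is at most $T_v$ at every visited node.

A *tree* $\mathbf T$ is a full binary tree rooted at $\lambda$, of depth at most $D$, identified with the set of all its nodes. If it has $S$ leaves, it has $2S-1$ nodes and depth at most $S-1$. A *multiresolution competitor* $u=(u_v)_{v\in\mathbf T}$ plays the sum of $u_v$ over the active nodes. With the wealth $W_T=W_0+\sum_{t\le T}\langle g_t,x_t\rangle$, the regret is
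$$
\mathsf{Reg}_T(u)=\sum_{v\in\mathbf T}\langle G_v,u_v\rangle-(W_T-W_0).
$$
From now on, the *amplitudes* of $u$ are $a_v=\|u_v\|\sqrt{N_v}$. Vectors at unvisited nodes can be set to zero, so our upper bounds remain true with $T_v$ in place of $N_v$.

### 2.2 Coin Betting at a Single Node

For $G\in V$ and $M\ge0$, put $n=e+M$ and
$$
\theta=\frac{G}{\max\{8n,2\|G\|\}},\qquad y=\langle\theta,G\rangle-4n\|\theta\|^2.
$$
The node potential and its bet are
$$
\psi(G,M)=\frac12\Big(\frac{e^y}{\ln^2n}+\frac1{\ln n}\Big),\qquad \xi(G,M)=\frac{e^y\,\theta}{2\ln^2n}.
$$
Note that $\psi(0,0)=1$. This is a variant of the potentials behind McMahan and Orabona (2014) and Jacobsen and Cutkosky (2022), and we claim no novelty for it.

**Lemma 2.1.** *For $\|g\|\le1$ and $N=\max\{1,M,\|G\|\}$:*

*(a) $\psi(G+g,M+\|g\|^2)\le\psi(G,M)+\langle g,\xi(G,M)\rangle$;*

*(b) $\ln\psi(G,M)\ge\|G\|^2/(64N)-2\ell(N)$.*

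We write $\psi_v$ and $\xi_v$ for the values at the current $(G_v,M_v)$.

## 3 MAIN RESULTS

We first define a potential on the context tree and a betting rule that attains it. We then convert the wealth guarantee into a regret bound and show that the bound is tight.

### 3.1 OLO with Tree Side Information via a Dormant Potential

In CTW, a node either bets or defers to its children. We add a third option, which makes its subtree dormant. A dormant node may wake up, with a probability fixed at its first active round $t_v$:
$$
p_v=\frac1{2t_v(t_v+1)(|v|+1)(|v|+2)}.
$$
Unvisited nodes have $p_v=0$. Only one node per depth is active in each round, so $\sum_vp_v\le1/2$.

For a node $v$ with children $v',v''$, define the awake and dormant potentials
$$
P_v=\tfrac13\big(\psi_v+P_{v'}P_{v''}+R_{v'}R_{v''}\big),\qquad
R_v=p_vP_v+(1-p_v)R_{v'}R_{v''},\tag{3.1}
$$
with $P=R=1$ at depth $D+1$. A node that has received no gradient has $P_v=R_v=1$ whatever $p_v$ is. Fixing $p_v$ at the first visit therefore changes no potential.

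For an active node $v$ with active child $v'$, let
$$
\dot P_v=\tfrac13\big(\xi_v+\dot P_{v'}P_{v''}+\dot R_{v'}R_{v''}\big),\qquad
\dot R_v=p_v\dot P_v+(1-p_v)\dot R_{v'}R_{v''},\tag{3.2}
$$
with $\dot P=\dot R=0$ at depth $D+1$. The **dormant CTW algorithm** plays $x_t=W_0\dot P_\lambda$. It uses $O(D)$ scalar and vector operations per round and does not need to know $T$.

**Proposition 3.1.** *After every round $T$, we have $W_T\ge W_0P_\lambda>0$.*

**Proposition 3.2.** *Let $\mathbf T$ have $S$ leaves and let $h=\lceil\log_2(2TS)\rceil$. After round $T$, every antichain $B\subseteq\mathbf T$, including the empty one, satisfies*
$$
\sum_{v\in B}\ln\psi_v\le5|A_h(B)|+\ln(6W_T/W_0).
$$

Thus an antichain pays only for its nearby ancestors, and pays for each of them once.

### 3.2 OLO with Multiresolution Competitors via Path Packing

A *path system of range $\tau$* assigns to each node $w\in\mathbf T$ one downward path in $\mathbf T$ that starts at $w$ and has at most $\tau$ nodes. The *load* $k_v$ is the number of these paths that contain $v$. For $a\in\mathbb R_{\ge0}^{\mathbf T}$, define
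$$
\Phi_\tau(a)=\max\sum_{v\in\mathbf T}a_v\sqrt{k_v},
$$
where the maximum is over path systems of range $\tau$.

Next, let $H_s=a_s$ at leaves and $H_v=a_v+\sqrt{H_{v'}^2+H_{v''}^2}$ at internal nodes, and set $H(a)=H_\lambda$. Induction and the Cauchy–Schwarz inequality give
$$
H(a)=\max_\mu\sum_{v\in\mathbf T}a_v\sqrt{\mu_v}\le\|a\|_1.\tag{3.3}
$$
Here $\mu$ ranges over probability distributions on the leaves, and $\mu_v$ is the mass below $v$.

**Theorem 3.3.** *Consider any contexts, any gradients of norm at most one, and any $T\ge1$. Let $u$ be any multiresolution competitor on a tree with $S$ leaves, with amplitudes $a$, and let $\tau=2\lceil\log_2(2TS)\rceil$. The dormant CTW algorithm satisfies*
$$
\mathsf{Reg}_T(u)\le W_0+87\sum_va_v\sqrt{\ell(N_v)}+36\,\Phi_\tau(a)+16\,H(a)\sqrt{\ln\Big(1+\frac{H(a)}{W_0}\Big)}.
$$

If $a$ is supported on leaves, then $H(a)=\|a\|_2$. Each path contains at most one leaf, so also $\Phi_\tau(a)\le\sqrt{2S}\,\|a\|_2$. The Cauchy–Schwarz inequality now gives a direct strengthening of (1.1).

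**Corollary 3.4.** *For a competitor supported on leaves, with $A=\sum_sT_s\|u_s\|^2$,*
$$
\mathsf{Reg}_T(u)\le W_0+O\Bigg(\sqrt{A\Big(\sum_s\ell(T_s)+\ln\big(1+\sqrt A/W_0\big)\Big)}\Bigg).
$$

**Remark 3.1 (Comparison with addition).** Theorem 3.3 also implies (1.2). For the term $\Phi_\tau$, use $k_v\le\min\{|v|+1,\tau\}$. For the last term, write $H=H(a)$. The nodes with $a_v<H\max\{4^{-|v|},1/S\}/8$ have total amplitude at most $H/2$. By (3.3), the other nodes have total amplitude at least $H/2$, and each of them satisfies
$$
\ln(1+H/W_0)\le\ln(1+a_v/W_0)+O(\min\{|v|+1,\tau\}).
$$

**Example 3.1.** Take the fading-memory rule with $\|f\|=W_0=1$, unit gradients, $T_v\asymp2^{-|v|}T$, and $1\le D\le\frac12\log_2T$. Then $a_v\asymp2^{-|v|}\sqrt T$ for $v\neq\lambda$. The loads at depth $j$ sum to less than $2^{j+1}$, so $\Phi_\tau(a)=O(D\sqrt T)$. Equation (3.3) gives $H(a)=O(\sqrt T)$. The bounds compare as follows.

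| Method | Order of the regret bound |
|---|---|
| CTW OLO, (1.1) | $\sqrt{2^DT\ln T}$ |
| Gradient descent at each leaf, with oracle tuning | $\sqrt{2^DT}$ |
| Addition, (1.2) | $D\sqrt{T\ln T}$ |
| Dormant CTW | $D\sqrt{T\ln\ln T}+\sqrt{T\ln T}$ |

### 3.3 A Matching Lower Bound for Every Profile

The lower bound holds even when the contexts are generated by the gradients. Fix a unit vector $f$, and let $c_t=(\omega_{t-1},\dots,\omega_{t-D})$ with $\omega_t=\operatorname{sgn}\langle f,g_t\rangle$. We take $\operatorname{sgn}0=1$ and $\omega_t=1$ for $t\le0$. The space $V$ may be one-dimensional.

A *copy* $\pi(\mathbf T)$ of $\mathbf T$ is obtained by swapping the two subtrees at some of its internal nodes. For a deterministic algorithm, let $\mathcal M_T(\mathbf T,a)$ be the supremum of its regret over gradient sequences of length $T$, copies $\pi(\mathbf T)$, and competitors with amplitude $a_v$ at each node $\pi(v)$. The algorithm may depend on $T$, $\mathbf T$, and $a$.

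**Theorem 3.5.** *Fix $\gamma\in(0,1)$. Let $\mathbf T$ have $S\le T^{1/4}$ leaves, and let $a\in\mathbb R_{\ge0}^{\mathbf T}$ satisfy $L:=\ln(1+H(a)/W_0)\le\sqrt T$. Suppose that*

*(i) $\mathbf T$ has depth at most $(\log_2T)^{1-\gamma}$, or*

*(ii) $a$ is supported on the leaves.*

*Then every algorithm that guarantees $W_T\ge0$ on all sequences satisfies*
$$
\mathcal M_T(\mathbf T,a)\ge c\Big(\|a\|_1\sqrt{\ell(T)}+\Phi_\tau(a)+H(a)\sqrt L\Big),
$$
*with $\tau$ as in Theorem 3.3. The constant $c>0$ depends only on $\gamma$ in case (i) and is absolute in case (ii).*

Swaps do not change $\Phi_\tau$ or $H$. In these ranges, therefore, one algorithm attains the minimax value for all pairs $(\mathbf T,a)$ at once, up to a constant factor and the additive $W_0$.

**Remark 3.2 (Scope of optimality).** Theorem 3.5 concerns guarantees expressed through the horizon, the tree shape, and the amplitudes $\|u_v\|\sqrt{N_v}$. It says nothing about guarantees in other quantities, such as $T\max_v\|u_v\|^2$. The lower bound of Ryu et al. (2022) exhibits one competitor whose size is chosen by the proof, so it does not preclude an improvement at prescribed amplitudes.

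## 4 CONCLUDING REMARKS

The optimal regret against a multiresolution competitor has three parts. The iterated logarithm pays for the unknown number of observations at each node. The packing value pays for the unknown positions of the nodes. The last term pays for never losing more than $W_0$.

We have not optimized the constants or run experiments. Theorem 3.3 holds for all trees, but we do not prove it tight for nested profiles at depths of order $\log T$ or more. That range remains open.

## A RELATED WORK

The closest work is Ryu et al. (2022), who combined coin betting (Orabona and Pál, 2016) with CTW (Willems et al., 1995). We take from them the use of mixtures of product potentials for OLO. They also mention the addition of node-wise learners as an alternative, crediting an anonymous reader.

Sums of node-wise parameters appear in the suffix tree predictors of Dekel et al. (2009). Zhang et al. (2023) add parameter-free learners over general dictionaries, and Liautaud et al. (2025) do so over chaining trees. These two analyses sum separate regret bounds, as (1.2) does.

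For bounded losses, competing with tree prunings goes back to Helmbold and Schapire (1997) and Freund et al. (1997); see also Kuzborskij and Cesa-Bianchi (2020). Luo and Schapire (2015) pay only for the experts seen so far, which is the idea behind our weights $p_v$. Kaufmann and Koolen (2021) multiply mixture martingales to obtain one iterated logarithm per arm and a common confidence term.

On leaves, $\Phi_\tau$ is an integer version of the norm that Obozinski and Bach (2012) associate with a set function, here $B\mapsto|A_\tau(B)|$. Bounding the learner's wealth on a rare event of random signs is standard in parameter-free lower bounds; see Streeter and McMahan (2012). To our knowledge, the dormant recursion, the rate for nested profiles, and the construction in Lemma B.3 are new.

## B DEFERRED TECHNICAL MATERIALS

### B.1 Proofs for Section 2

**Proof of Lemma 2.1.** The vector $\theta$ maximizes $J(\vartheta)=\langle\vartheta,G\rangle-4n\|\vartheta\|^2$ over $\|\vartheta\|\le1/2$. By strong concavity, $J(\vartheta)\le y-4n\|\vartheta-\theta\|^2$ on this ball.

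Let primes denote values after the update. Put $\sigma=\|g\|^2$, $x=\langle\theta,g\rangle$, $r=\|\theta'-\theta\|$, and $\beta=1/(16(n-1))$. Since $\|\theta'\|^2\ge\frac12\|\theta\|^2-r^2$,
$$
\begin{aligned}
y'&=J(\theta')+\langle\theta',g\rangle-4\sigma\|\theta'\|^2\\
&\le y+x-2\sigma\|\theta\|^2+r\sqrt\sigma-4(n-1)r^2\\
&\le y+x-2\sigma\|\theta\|^2+\sigma\beta.
\end{aligned}
$$
We have $x^2\le\sigma\|\theta\|^2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Hence
$$
e^{y'}\le e^y(1+x)\,e^{\sigma(\beta-\|\theta\|^2)}.
$$

If $\|\theta\|^2\ge\beta$, the last factor is at most one. Otherwise $\theta=G/(8n)$, so $y=4n\|\theta\|^2\le1/2$. The last factor then adds at most
$$
\tfrac32e^{1/2}(e^{\sigma\beta}-1)\le5\sigma\beta\le\frac{\sigma}{n+1}.
$$
In both cases $e^{y'}\le e^y(1+x)+\sigma/n'$. Therefore
$$
\frac{e^{y'}}{\ln^2n'}\le\frac{e^y(1+x)}{\ln^2n}+\int_n^{n'}\frac{dm}{m\ln^2m}
=\frac{e^y(1+x)}{\ln^2n}+\frac1{\ln n}-\frac1{\ln n'},
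$$
which proves (a).

For (b), the inequality $n\le4N$ gives
$$
y\ge\frac{\|G\|^2}{2\max\{8n,2\|G\|\}}\ge\frac{\|G\|^2}{64N}.
$$
It remains to note that $\ln(2\ln^2n)\le2\ell(N)$. ∎

### B.2 Proofs for Sections 3.1 and 3.2

#### B.2.1 Proof of Proposition 3.1

During a round, the potentials of inactive nodes are positive and do not change. Lemma 2.1(a) and induction from depth $D$ to the root therefore give
$$
P_v^{\rm new}\le P_v+\langle g_t,\dot P_v\rangle,\qquad R_v^{\rm new}\le R_v+\langle g_t,\dot R_v\rangle
$$
at every active node. Sum the first inequality at the root over all rounds, starting from $P_\lambda=1$. ∎

#### B.2.2 Proof of Proposition 3.2

Unvisited nodes have $\psi_v=1$, so we may remove them from $B$. Put $U=A_h(B)$. Expand (3.1) from $P_\lambda$, keeping one term at each step:

- In $P_v$, keep the first term if $v\in B$, the second if $v\in U\setminus B$, and the third if $v\notin U$.
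- In $R_v$, keep the first term if $v\in U$, and the second otherwise.

Because $B$ is an antichain, the resulting product contains $\psi_v$ exactly once for each $v\in B$. We bound the other factors.

A factor $1/3$ arises only at the root, at a node of $U$, or at a child of a node of $U\setminus B$. Each node of $U\setminus B$ has at least one child in $U$. So there are at most $2|U|+1$ such factors.

A factor $p_v$ arises only if $v\in U$ has a parent outside $U$. Then $v$ lies exactly $h-1$ levels above a member of $B$, so it is the top of a connected component of $U$ with at least $h$ nodes. There are thus at most $|U|/h$ such factors. Each satisfies $1/p_v\le8T^2S^2\le8^h$.

The factors $1-p_v$ have product at least $1-\sum_vp_v\ge1/2$. Altogether,
$$
P_\lambda\ge\tfrac16\,72^{-|U|}\prod_{v\in B}\psi_v.
$$
Proposition 3.1 and $\ln72<5$ finish the proof. ∎

#### B.2.3 Proof of Theorem 3.3

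We use two partitions of $\mathbf T$. For $i\in\{0,1\}$, delete the edges entering nodes of depth congruent to $ih$ modulo $2h$. Call the components *$i$-slabs*; each has at most $2h$ levels. Give a node $v$ *type* $0$ if $(|v|\bmod2h)\ge h$, and type $1$ otherwise. If $v$ has type $i$, then $A_h(\{v\})$ lies within one $i$-slab.

The next lemma turns inequalities on antichains into a covering of all nodes by paths.

**Lemma B.1.** *Let $r\ge0$, and let $(d_v)_{v\in\mathbf T}$ be nonnegative integers with $\sum_{v\in B}d_v\le|A_h(B)|+r$ for every antichain $B$. Then*
$$
\sum_va_v\sqrt{d_v}\le2\Phi_{2h}(a)+2H(a)\sqrt r.
$$

*Proof.* It suffices to prove the bound without the factors $2$ when $d$ is supported on one type. We use the slabs of that type.

Define integers $\rho_v\le e_v$ from the leaves upward, with $c$ ranging over the children of $v$. Let $\rho_v=\sum_ce_c$ if the children start new slabs, and $\rho_v=\sum_c\rho_c$ otherwise. Empty sums are zero. Let
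$$
e_v=\max\Big\{\rho_v,\ d_v-1,\ \sum_ce_c-1\Big\}.
$$

*First, $e_\lambda\le r$.* For an antichain $B$ below $v$, let $K_v(B)$ be the set of descendants of $v$ that are ancestors of a member of $B$ in their own slab. We claim that some antichain $B_v$ below $v$, contained in the support of $d$, satisfies
$$
e_v\le\sum_{w\in B_v}d_w-|K_v(B_v)|.
$$
This follows by induction, using the first case that applies:

- If $e_v=\rho_v$, take the union of the $B_x$ over the first slab roots $x$ strictly below $v$.
- If $e_v=d_v-1$, take $\{v\}$.
- Otherwise take the union of the $B_c$, which adds at most the node $v$ to the sets $K_c(B_c)$.

By the choice of type, $K_\lambda(B_\lambda)\supseteq A_h(B_\lambda)$. Hence $e_\lambda\le r$.

*Second, we route paths downward.* Start $e_\lambda$ *long* paths at the root and one *short* path at each node. We maintain that each node $v$ receives $e_v$ paths besides its own, and that at least $\rho_v$ of them are long. Counting its own path, $v$ then carries at least $\max\{d_v,\sum_ce_c\}$ paths.

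If its children lie in the same slab, send each child $\rho_c$ long paths and $e_c-\rho_c$ of the remaining paths. If they start new slabs, send each child $e_c$ long paths. Both steps are possible by the definition of $\rho_v$. Unused paths stop.

Short paths never leave their slabs, so they form a path system of range $2h$. Let $k_v$ be its loads, and let $r_v$ count the long paths through $v$. Then $d_v\le k_v+r_v$, and (3.3) gives $\sum_va_v\sqrt{r_v}\le H(a)\sqrt r$. ∎

We now prove the theorem. The case $a=0$ follows from $W_T>0$, so assume $H=H(a)>0$. Take $h=\tau/2$ and put
$$
z_v=\frac{\|G_v\|}{\sqrt{N_v}},\qquad
d_v=\Big\lfloor\tfrac15\Big(\frac{z_v^2}{64}-2\ell(N_v)\Big)_+\Big\rfloor,\qquad
\Lambda=\ln\frac{6W_T}{W_0}.
$$
Proposition 3.2 with $B=\emptyset$ gives $\Lambda\ge0$. Apply it also to the members of an antichain with $d_v>0$. By Lemma 2.1(b), the hypothesis of Lemma B.1 then holds with $r=\Lambda/5$.

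Since $z_v^2\le64(7\ell(N_v)+5d_v)$,
$$
\sum_v\langle G_v,u_v\rangle\le\sum_va_vz_v
\le8\sqrt7\sum_va_v\sqrt{\ell(N_v)}+16\sqrt5\,\Phi_\tau(a)+16H\sqrt\Lambda.
$$
Let $w=W_T/H$ and $L=\ln(1+H/W_0)$. From $\ln(6w)\le w+1$ we get $\Lambda\le L+w+1$, and so
$$
16H\sqrt\Lambda-W_T\le16H\sqrt L+H\big(16\sqrt{w+1}-w\big)\le16H\sqrt L+65H.
$$
The theorem follows from $H\le\sum_va_v\sqrt{\ell(N_v)}$, $8\sqrt7+65<87$, and $16\sqrt5<36$. ∎

### B.3 Matching Lower Bounds

Write $\mathcal M=\mathcal M_T(\mathbf T,a)$, and let $d\le S-1$ be the depth of $\mathbf T$.

#### B.3.1 Reduction to a probing game

A *probe* at a string of length $d$ draws a fresh uniform sign. A probe at a shorter string means a probe at that string padded with ones.

A *strategy* makes at most $S\sqrt T$ probes, choosing each string from the previous signs, and finally chooses a copy $\pi$. For a node $w$, let $z_w$ be the absolute sum of the signs probed below $w$, divided by the square root of their number. If there are none, call $w$ *empty* and set $z_w=0$. The payoff is $X=\sum_va_vz_{\pi(v)}$.

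**Lemma B.2.** *For every strategy and every event $\mathcal E$ of positive probability,*
$$
\mathcal M\ge\mathbb E[X\mid\mathcal E]-W_0\big(1/\mathbb P(\mathcal E)-1\big).
$$
*In particular, $\mathcal M\ge\mathbb EX$.*

*Proof.* Implement a probe by $d$ steering gradients $\pm\delta f$ that spell out the required context, followed by $f$ times the random sign. This takes at most $S^2\sqrt T\le T$ rounds in total. Pad the sequence with zeros.

Any history can be continued by one arbitrary gradient followed by zeros. The guarantee $W_T\ge0$ therefore forces $\|x_t\|\le W_{t-1}$ and $W_t\ge0$ at all times. So a steering round multiplies the wealth by at most $1+\delta$, and a probe preserves it in conditional expectation. It follows that
$$
\mathbb E[W_T\mid\mathcal E]\le W_0(1+\delta)^T/\mathbb P(\mathcal E).
$$

Take $u_{\pi(v)}=\pm a_vf/\sqrt{N_{\pi(v)}}$, with the sign of $\langle f,G_{\pi(v)}\rangle$. This competitor has the required amplitudes. As $\delta\to0$, its reward tends to $X$ on each of the finitely many outcomes. Average its regret over $\mathcal E$ and let $\delta\to0$. ∎

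#### B.3.2 Realizing a path system

The next lemma is the main step. It makes the expected value of $z_{\pi(v)}$ comparable to $\sqrt{k_v}$ at many nested nodes simultaneously.

**Lemma B.3.** *Let $\mathcal P$ be a perfect binary tree with $n$ levels and weights $a_v\ge0$. Choose a downward path from each node to the bottom level, with loads $k_v$. Suppose that the root has been placed at a string $w_0$ with $|w_0|+n-1\le d$, and that all earlier probes below $w_0$ were made at $w_01\cdots1$.*

*Then one can make at most $8^n$ probes, all at strings $n-1$ levels below $w_0$, and choose the swaps in $\mathcal P$ so that, conditionally on the past,*
$$
\mathbb E\sum_{v\in\mathcal P}a_vz_{\pi(v)}\ge\frac1{102}\sum_{v\in\mathcal P}a_v\sqrt{k_v}-\|a\|_1\sqrt{\log_2(4n)}.
$$

*Proof.* Measure depths from the root of $\mathcal P$. Let $p$ be the power of two with $2n\le p<4n$, and let $b=4\log_2p$. For an ancestor $x$ of $v$, let $k_{x,v}$ count the paths that contain both. Note that $1\le k_v\le n$.

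**Step 1: pieces.** Mark the root. Going downward, mark a node $y$ if $k_{x,y}<k_y/2$, where $x$ is its closest marked proper ancestor. The *piece* of a marked node $x$ consists of the nodes whose closest marked ancestor is $x$. Its *exits* are the marked nodes whose parents lie in the piece. By construction,
$$
k_{x,v}\ge k_v/2\quad\text{for every $v$ in the piece of $x$.}\tag{B.1}
$$

Split the pieces into two classes by the parity of the number of marked ancestors of their tops. One class carries at least half of $\sum_va_v\sqrt{k_v}$. Call its pieces *scoring* and the others *searching*. Since $z\ge0$, it suffices to achieve
$$
\mathbb Ez_{\pi(v)}\ge\sqrt{k_v}/51-\sqrt b/4\quad\text{for every $v$ in a scoring piece.}\tag{B.2}
$$

**Step 2: selectors and stages.** Fix a searching piece with top $x$. Its *grid nodes* are its nodes whose distance from $x$ is a multiple of $b$. Form a coarse tree on the grid nodes and exits, in which the parent of a vertex is its closest proper grid ancestor.

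Let $\phi_v=k_v-k_{x,v}$ count the paths through $v$ that start strictly below $x$. Any $q$ coarse children $c$ of $v$ are incomparable and lie within $b$ levels of $v$. Hence $\sum_c\phi_c\le\phi_v+qb$. Define
$$
j_v=(\lfloor\phi_v/b\rfloor-2)_+\ \text{ at grid nodes},\qquad j_y=(\lfloor\phi_y/b\rfloor-3)_+\ \text{ at exits}.
$$
If exactly $q\ge1$ children of $v$ have $j_c>0$, then $\sum_cj_c\le j_v+2-q$. This bound improves by one if any of these children is an exit. Thus $\sum_cj_c>j_v$ is possible only when there is a single positive child $c$, this child is a grid node, and $j_c=j_v+1$.

Create a token at each vertex where this happens. Starting from $j_x=0$, pass $j_c$ tokens to each child $c$ and discard any surplus. A vertex whose token reaches an exit $y$ is a *selector for $y$*. The exit $y$ has exactly $j_y$ selectors. Since $\phi_y>k_y/2$,
$$
k_y/2-4b\le bj_y\le k_y.\tag{B.3}
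$$

A *stage* is a connected component of the union of the coarse routes from selectors to their exits. Its top is a selector and its leaves are exits. Within a stage, a selector has exactly one child, which lies $b$ levels below it. Every vertex has at most $n$ children in its stage.

**Step 3: the strategy.** For a stage vertex $v$ and a location $w$ of the same depth, define a procedure $\mathrm{Run}(v,w)$. It returns a location and a score for each exit of the stage below $v$.

- If $v=y$ is an exit, perform a *test*. Let $m_y=4^{n-|y|}$. For each of the $k_y$ paths through $y$, with bottom node $y\alpha$, make $m_y$ probes at $w\alpha$. The score is $|F|/\sqrt{k_ym_y}$, where $F$ is the sum of these signs.
- If $v$ is a selector for $y$, with child $c$, choose $p$ empty nodes $b$ levels below $w$. Run $c$ at each of them. Keep the run in which $y$ has the highest score, breaking ties by order.
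- Otherwise, call $\mathrm{Run}(v\alpha,w\alpha)$ for each child $v\alpha$ of $v$ in the stage.

Process the stages of all searching pieces in nondecreasing depth of their tops $r$, calling $\mathrm{Run}(r,\pi(r))$. Then realize the kept locations by swaps. For each selector, use the $b$ nodes from that selector down to, but excluding, its child in the stage.

These sets of nodes are disjoint and lie in searching pieces. No other swaps are made. In particular, $\pi(r)$ is already determined when the stage of $r$ begins.

**Step 4: enough empty nodes exist.** Only the top of a stage needs checking, since every other call starts at an empty location. Let $w=\pi(r)$. An earlier stage can have probes below $w$ only if its top is a proper ancestor of $r$. There are fewer than $n$ such stages.

For one of them, take its deepest call at an ancestor of $w$. If this call is a test, it uses at most $n$ strings. Otherwise, its probes below $w$ come from at most $p$ subcalls located strictly below $w$. Each of these is a test or makes at most $p$ further calls. Each further call is a test or lies more than $b$ levels below $w$.

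So one stage occupies at most $p^2n$ of the nodes $b$ levels below $w$. Probes made before the lemma's strategy began occupy at most one more. There are $2^b=p^4\ge n^2p^2+1+p$ such nodes, so at least $p$ are empty.

Tests occur only at empty locations, so no location is tested twice. The number of probes is therefore at most $\sum_{i<n}2^in4^{n-i}\le8^n$.

**Step 5: the scores.** We claim that $\mathrm{Run}(v,w)$ returns independent scores. Moreover, the score of $y$ is distributed as the maximum of $p^j$ independent test scores, where $j$ counts the selectors for $y$ at or below $v$.

This follows by induction, since distinct calls use fresh signs. At a selector for $y$, the choice depends only on the $p$ scores of $y$. These are independent of all the other scores, whose joint law is therefore unchanged.

Suppose $j_y\ge1$. The final score $Z_y$ is a maximum of $2^{bj_y/4}$ independent test scores. Lemma B.4(b), (B.3), and $b\ge4$ give
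$$
\mathbb EZ_y\ge\big(\sqrt{k_y/8}-2\sqrt b\big)/9.\tag{B.4}
$$

**Step 6: from scores to nodes.** Let $v$ lie in the scoring piece of $y$. If $y$ is the root or $j_y=0$, then $k_v\le2k_y\le16b$, and (B.2) is trivial. Assume otherwise.

There are no swaps in the piece of $y$. So the kept test of $y$ places exactly $k_{y,v}m_y$ probes below $\pi(v)$. The location $\pi(y)$ was empty before this test, and the other tests of the same stage are at incomparable locations.

Consider a later stage with probes below $\pi(y)$. Its top is comparable with $y$. It cannot be a proper ancestor of $y$, because it would then be a grid node on the route from the top of $y$'s stage to $y$, and so belong to that stage. Hence its top is a descendant of $y$, and its tests lie at least $b$ levels below $\pi(y)$.

All later tests below $\pi(y)$ therefore make at most $\sum_{i\ge b}2^in4^{-i}m_y\le m_y$ probes. The final number of probes below $\pi(v)$ is thus at most $2k_{y,v}m_y$.

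Let $F$ be the sum of the signs in the kept test, and let $F_v$ be the part of that sum below $\pi(v)$. The selections within the stage depend only on the totals of its tests. Given these totals, the signs within each test are exchangeable. Therefore
$$
\mathbb E[\operatorname{sgn}(F)F_v]=\frac{k_{y,v}}{k_y}\,\mathbb E|F|.
$$
At the end of the stage, $F$ and $\pi(v)$ are determined, and the sum of the later signs below $\pi(v)$ has conditional mean zero. Consequently,
$$
\mathbb Ez_{\pi(v)}\ge\frac{\mathbb E[\operatorname{sgn}(F)F_v]}{\sqrt{2k_{y,v}m_y}}
=\sqrt{\frac{k_{y,v}}{2k_y}}\;\mathbb EZ_y
\ge\frac{\sqrt{k_{y,v}}}{36}-\frac{\sqrt b}4,
$$
where the last step uses (B.4). Together with (B.1), this proves (B.2). ∎

#### B.3.3 Proof of Theorem 3.5

In case (ii), set $\gamma=1/2$. Below, $c,C>0$ depend only on $\gamma$. We use Khintchine's inequality in the form $\mathbb E|\sum_i\varepsilon_ix_i|\ge\|x\|_2/\sqrt3$, for independent uniform signs $\varepsilon_i$.

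One probe at each leaf gives $\mathcal M\ge\|a\|_1/\sqrt3$. For bounded $T$, all three terms in the theorem are $O(\|a\|_1)$. We may therefore assume that $T$ is large in terms of $\gamma$. We bound each term with its own strategy.

**The first term.** Let $j=\lfloor\frac\gamma8\log_2\log_2T\rfloor$, $\kappa=\sqrt j/8$, and $I=\lfloor\frac12\log_2T\rfloor$. Probe each leaf $s$ until $z_s\ge\kappa$, giving up after $2^I$ probes. Make no swaps.

If a leaf fails, then for each $i\in\{j,\dots,I\}$ its signs numbered $2^{i-1}+1,\dots,2^i$ have absolute sum less than $2\kappa\sqrt{2^i}=\sqrt{2^{i-1}j/8}$. These events are independent. By Lemma B.4(a), the failure probability is at most
$$
\exp\big(-(I-j+1)16^{-j}\big)\le\exp\big(-\tfrac14(\log_2T)^{1-\gamma/2}\big).
$$

Fix $v$ with $a_v>0$. It has at most $2^{(\log_2T)^{1-\gamma}}$ leaves below it in case (i), and exactly one in case (ii). So all of them succeed with probability at least $1/2$.

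Given the numbers of probes and the absolute sums at the leaves, the signs of those sums are independent and uniform. On success, Khintchine's inequality shows that the conditional mean of $z_v$ is at least $\kappa/\sqrt3$. Lemma B.2 gives
$$
\mathcal M\ge c\|a\|_1\sqrt{\ell(T)}.\tag{B.5}
$$

**The second term.** We show that
$$
\mathcal M\ge c\,\Phi_\tau(a)-C\|a\|_1\sqrt{\ell(T)}.\tag{B.6}
$$

In case (i), complete $\mathbf T$ to a perfect tree with $n=d+1$ levels, giving the new nodes weight zero. Extend an optimal path system to this tree, with all paths reaching the bottom. For large $T$ we have $8^n\le\sqrt T$, so Lemmas B.2 and B.3 give (B.6).

In case (ii), let $h=\lfloor\frac1{12}\log_2T\rfloor$, so that $\tau\le64h$. The set $A_{64h}(B)$ is covered by the upward shifts of $A_h(B)$ by $0,h,\dots,63h$ levels. Hence the loads of an optimal system of range $\tau$ satisfy
$$
\sum_{s\in B}k_s\le|A_\tau(B)|\le64|A_h(B)|
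$$
for every set $B$ of leaves. By Hall's marriage theorem, we can give each leaf $s$ its own $\lfloor k_s/64\rfloor$ nodes of $A_h(\{s\})$. Routing their paths to $s$ shows that
$$
\Phi_\tau(a)\le8\big(\Phi_h(a)+\|a\|_1\big).
$$

Now take an optimal system of range $h$, and the slabs of Section B.2.3 for this $h$. Keep the type of leaves that carries at least half of $\Phi_h(a)$. All paths through such a leaf start in its own slab.

Process the at most $S$ slabs containing these leaves in order of depth. Complete each to a perfect tree with the same number of levels, cut or extend its paths to the bottom level, and apply Lemma B.3. Make no swaps in the other slabs. Each application uses at most $8^{2h}\le\sqrt T$ probes.

The hypothesis on earlier probes holds because those from higher slabs are padded with ones. The root of a later slab is incomparable with every leaf of $\mathbf T$ in an earlier slab, so later probes do not change the values at those leaves. Summing over the slabs proves (B.6).

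**The third term.** Let $\mu$ attain the maximum in (3.3), and let $m=\lfloor L\rfloor$. Route $m$ paths from the root to leaves so that the number $r_v$ through each node satisfies $r_v\ge\lfloor m\mu_v\rfloor$. This is possible because $\lfloor x\rfloor+\lfloor y\rfloor\le\lfloor x+y\rfloor$. Then $r_v\ge L\mu_v-2$.

Make one probe at the end of each path, and let $\mathcal E$ be the event that all signs are positive. Then $\mathbb P(\mathcal E)\ge e^{-L}$. On $\mathcal E$,
$$
X=\sum_va_v\sqrt{r_v}\ge H(a)\sqrt L-\sqrt2\,\|a\|_1.
$$
Since $W_0(e^L-1)=H(a)\le\|a\|_1$, Lemma B.2 gives
$$
\mathcal M\ge H(a)\sqrt L-3\|a\|_1.\tag{B.7}
$$

By (B.5), the subtracted terms in (B.6) and (B.7) are at most $C\mathcal M$. Each of the three terms in the theorem is therefore at most a constant times $\mathcal M$. ∎

### B.4 Technical Lemmas

**Lemma B.4.** *Let $\Sigma_m$ be a sum of $m\ge1$ independent uniform signs.*

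*(a) For integers $0\le j\le m$, we have $\mathbb P\big(|\Sigma_m|\ge\sqrt{mj/8}\big)\ge16^{-j}$.*

*(b) For integers $0\le\beta\le4m$, the maximum of $2^\beta$ independent copies of $|\Sigma_m|/\sqrt m$ has mean at least $(\sqrt\beta-2)/9$.*

*Proof.* Since $\mathbb E\Sigma_k^4\le3k^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\Sigma_k\ge\sqrt k/2)\ge3/32>1/16$. For $j\ge1$, split the signs into $j$ groups, each of size at least $m/(2j)$, and require this event in every group. This proves (a); the case $j=0$ is trivial.

For (b), take $j=\lfloor\beta/4\rfloor$. By (a), the maximum is at least $\sqrt{j/8}$ with probability at least $1-1/e$. Finally, $\sqrt\beta\le2\sqrt j+2$ and $(1-1/e)/(2\sqrt8)>1/9$. ∎

## C THE DORMANT CTW ALGORITHM

The parameters are the maximum depth $D$ and the initial wealth $W_0$. A node that is not yet stored has $G_v=0$, $M_v=0$, and $P_v=R_v=1$. At each round $t$:

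1. Receive $c_t$. Store each newly active node $v$, and set $p_v$ using $t_v=t$.
2. Evaluate (3.2) on the active nodes, from depth $D$ to the root.
3. Play $x_t=W_0\dot P_\lambda$ and receive $g_t$.
4. On the active nodes, from depth $D$ to the root, add $g_t$ to $G_v$, add $\|g_t\|^2$ to $M_v$, and evaluate (3.1).

At most $(D+1)T$ nodes are stored after $T$ rounds.
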